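# An Inertial Generalized Gradient Projection Filter Algorithm for Inequality Constrained Optimization and Its Complexity in Two Tolerances

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inertial generalized gradient projection filter algorithm is proposed for nonconvex inequality constrained optimization. It starts from any point and uses no penalty function, second derivative, or problem constant. We assume that the active or most violated constraints have linearly independent gradients, that the base points of the algorithm are bounded, and that the Hessians are locally bounded. Three results are obtained. First, every accumulation point is a KKT point, without convexity or bounds on the quasi-Newton matrices. Second, if the Hessians are Lipschitz and $\delta\ge\varepsilon^2$, then $O(\varepsilon^{-7/4}+\varepsilon^{-1}\delta^{-1/2})$ gradient evaluations bring the Lagrangian gradient below $\varepsilon$, and the complementarity gap and violation below $\delta$. For $\varepsilon^2\le\delta\le\varepsilon^{3/2}$ this order is optimal among zero-respecting first-order methods. Third, with $\delta=\varepsilon^p$ and $3/2\le p<2$, convergence is superlinear under strict complementarity, second-order sufficiency, and a Dennis–Moré condition.

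## 1. Introduction

Many models in design, control, and data analysis lead to large problems of the form

$$\min\ f(x)\quad\text{s.t.}\quad c_j(x)\le0,\quad j\in I=\{1,\dots,m\},\tag{1}$$

where $x\in R^n$, the functions are smooth but possibly nonconvex, and only first derivatives are available.

The filter of Fletcher and Leyffer [1] treats (1) without a penalty function. Wang, Hua, and Tang [2] combined it with explicit generalized gradient projection directions. Their Theorem 9 states that all accumulation points are KKT points. It assumes linear independence, bounded iterates, uniform bounds on the quasi-Newton matrices, and a positive definite Hessian of $f$, and it does not bound the work. Their Theorem 10 concerns local superlinear convergence.

The usual bound for first-order methods with nonlinear constraints is $O(\varepsilon^{-2})$; see [3, 4]. Without constraints, Lipschitz Hessians allow $O(\varepsilon^{-7/4})$. Carmon et al. [5] proved this up to a logarithm, Li and Lin [6] removed the logarithm, and Marumo and Takeda [7] covered Hölder Hessians. Zhou [8] showed that the exponent is optimal.

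Barrier methods using Hessian-vector products reach the exponent $7/4$ for bounds and linear conic constraints [9, 10]. The recent preprint [11] transfers unconstrained rates to inequality constraints, for a residual that measures the linearized decrease over a unit step. These criteria ask for complementarity only to order $\varepsilon$. In the other direction, [12] shows that an $\Omega(\varepsilon^{-2})$ barrier can survive higher smoothness when constraints are present.

In this paper, complementarity receives its own tolerance $\delta$. We modify the algorithm of [2] and prove global convergence without its conditions on the matrices and on the definiteness of $\nabla^2f$. Under linear independence, boundedness, and Lipschitz Hessians, we obtain the bound

$$O\big(\varepsilon^{-7/4}+\varepsilon^{-1}\delta^{-1/2}\big),\qquad\delta\ge\varepsilon^2.$$

After a finite feasibility phase, it has no logarithm and no explicit dependence on $n$ or $m$. We do not claim the orders at $\delta=\varepsilon$ or $\delta=\varepsilon^2$ as new. The contribution is the range between them: the gap $\varepsilon^{3/2}$ is reached at the unconstrained rate, and the cost of smaller gaps is determined exactly for zero-respecting methods. The same upper bound holds over any closed convex set without a constraint qualification.

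Several ingredients are borrowed. Restarted and averaged heavy-ball steps come from [6, 7], constraints on velocities from [13], and dry friction from [14]. We also use a linearly constrained Lagrangian [15] and a correction with a feasibility margin [16]. The new step is to draw the friction force from an approximate normal set. The energy balance then controls the complementarity gap of the averaged point (Lemma 6).

Section 2 describes the algorithm. Global convergence is treated in Section 3 and the rates in Section 4. Section 5 gives a worst-case example.

## 2. Preliminaries and an Inertial Filter Algorithm

Norms are Euclidean or spectral, $e=(1,\dots,1)^T$, and $\nabla c_J$ has the columns $\nabla c_j$, $j\in J$. Put

$$h(x)=\max\{0,\ c_j(x),\ j\in I\},\qquad L(x,\lambda)=f(x)+\lambda^Tc(x).$$

**Definition 1.** A pair $(x,\lambda)$ with $\lambda\ge0$ is an *$(\varepsilon,\delta)$-KKT pair* if

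$$\|\nabla_xL(x,\lambda)\|\le\varepsilon,\qquad\sum_j\lambda_j|c_j(x)|\le\delta,\qquad h(x)\le\delta.$$

We fix $p\in[3/2,2]$ and set

$$E(x,\lambda)=\max\Big\{\|\nabla_xL(x,\lambda)\|,\ \Big(\sum_j\lambda_j|c_j(x)|\Big)^{1/p},\ h(x)^{1/p}\Big\}.$$

Thus $E\le\varepsilon$ describes the $(\varepsilon,\varepsilon^p)$-KKT pairs. Besides its iterates $(x_k,\lambda_k)$, the algorithm keeps a *base point* $z$.

**Definition 2.** A point $x$ is *acceptable for the filter with margin $\alpha>0$* if $h(x)\le\max\{0,h(z)-\alpha\}$ and, when $h(z)=0$, also $f(x)\le f(z)-\alpha$.

The pairs $(h,f)$ of successive base points decrease lexicographically. None is dominated by an earlier one, so only the latest has to be stored.

**Inner loop A.** Take the first $\theta\in\{1,1/2,1/4,\dots\}$ for which

$$J=\{j:c_j(z)\ge h(z)-\theta\},\qquad A=\nabla c_J(z)$$

satisfy $A^TA\succeq\theta^2\mathrm{Id}$. An empty $J$ passes this test. Set

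$$B=(A^TA)^{-1}A^T,\qquad P=\mathrm{Id}-AB,\qquad\mu=-B\nabla f(z).$$

The next loop is stated for any differentiable function $\varphi$ and closed convex set $X\ni0$. Define the gap

$$\Gamma(\pi,w)=\sup_{w'\in X}\pi^T(w'-w).$$

It is closed, convex, and positively homogeneous in $\pi$. When finite, it is affine in $w$. By separation, $w\in X$ if and only if $\Gamma(\pi,w)\ge0$ for all $\pi$.

**Inner loop B.** Given $\xi,r>0$ and an integer $K\ge1$, put

$$\omega=\xi r,\qquad u=r/K,\qquad\ell=\omega/u^2,\qquad w_0=v_0=0.$$

For $i=0,\dots,K-1$, perform the following steps.

- (B1) Compute $g_i=\nabla\varphi(w_i+v_i/2)$. Let $\pi_i$ be the projection of $2\ell v_i-g_i$ onto $\Lambda_i=\{\pi:\Gamma(\pi,w_i)\le\omega\}$.
- (B2) Set
$$v_{i+1}=v_i-\frac{g_i+\pi_i}{\ell},\quad\Delta_i=\frac{v_i+v_{i+1}}2,\quad w_{i+1}=w_i+\Delta_i,\quad\rho_i=\frac{\pi_i^T\Delta_i}{\omega}.$$
- (B3) Set $T_{i+1}=\|v_{i+1}\|^2/u^2+2\sum_{l\le i}\rho_l$. If $T_{i+1}\ge1$, *exit early* and return $w=w_i+\Delta_i/T_{i+1}$.

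If there is no early exit, put $\hat w_i=(w_i+w_{i+1})/2$ and return

$$w=\frac1K\sum_{i<K}\hat w_i,\qquad\bar\pi=\frac1K\sum_{i<K}\pi_i.$$

At a feasible base point we use $w=(t,y)\in R^n\times R^J$ and

$$\begin{gathered}d(w)=Pt-B^Ty,\qquad X=\{(t,y):y\ge c_J(z)\},\\ \varphi(w)=f(z+d(w))+\mu^T\big(c_J(z+d(w))-c_J(z)+y\big).\end{gathered}\tag{2}$$

Then $A^Td(w)=-y$ and

$$\nabla\varphi(w)=(Pg,\ \mu-Bg),\qquad g=\nabla f(z+d(w))+\nabla c_J(z+d(w))\mu.\tag{3}$$

For this $X$, step (B1) is explicit. With $s_i=y_i-c_J(z)$,

$$\Lambda_i=\{(0,-\lambda):\lambda\ge0,\ \lambda^Ts_i\le\omega\}.$$

The projection of $(t',y')$ is given by $\lambda=\max\{0,-y'-\alpha s_i\}$, where $\alpha\ge0$ is the least number for which $\lambda^Ts_i\le\omega$. It is found by sorting. If $\bar\pi$ is returned, we write $\bar\pi=(0,-\lambda^+)$ and extend $\lambda^+$ by zeros outside $J$.

The returned point $w=(t,y)$ is corrected for curvature. Put

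$$s=y-c_J(z),\qquad\gamma=\frac{\omega}{32(1+\|\mu\|)},\qquad R(x)=c_J(x)+s+\frac{\gamma e}{\sqrt m}.$$

With $N=1+\lceil\log_2m\rceil$, compute

$$x^0=z+d(w),\qquad x^{l+1}=x^l-B^TR(x^l)\quad(0\le l<N),\qquad x^+=x^N.\tag{4}$$

Finally, order the pairs $(a,b)$ of nonnegative integers by increasing $a+b$, and break ties by $a$.

**Algorithm**

- (S0) Choose $x_0\in R^n$ and a symmetric positive definite $H_1$. Set $z=x_0$.
- (S1) While $h(z)>0$, run loop A and replace $z$ by $z-\alpha B^Te$. Here $\alpha$ is the first of $1,1/2,\dots$ that makes this point acceptable with margin $\alpha/2$. Afterwards set $x_1=z$, $\lambda_1=0$, and $k=1$.
- (S2) Put $E_k=E(x_k,\lambda_k)$. Stop if $E_k=0$. Otherwise set $\varepsilon_k=\min\{1,E_k\}/2$.
- (S3) Let $J_k=\{j:\lambda_{kj}>-c_j(x_k)\}$ and $A_k=\nabla c_{J_k}(x_k)$. If $A_k$ has full column rank, compute
$$\lambda_k^0=(A_k^TH_kA_k)^{-1}\big(c_{J_k}(x_k)-A_k^TH_k\nabla f(x_k)\big),\qquad d_k^0=-H_k\big(\nabla f(x_k)+A_k\lambda_k^0\big).$$
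  Extend $\lambda_k^0$ by zeros. If $(x_k+d_k^0,\max\{0,\lambda_k^0\})$ has $E\le\varepsilon_k$, take it as $(x_{k+1},\lambda_{k+1})$ and go to (S6).
- (S4) Set $(a,b)=(0,0)$.
- (S5) Make a *trial*:
  - (S5.1) Run loop A at $z$. Run loop B on (2) with
  $$\xi=\frac{\varepsilon_k}{10(1+\|A\|)},\qquad r=2^{-a}\varepsilon_k^{p-1},\qquad K=\big\lceil(2^br/\varepsilon_k)^{1/2}\big\rceil,$$
  and compute $x^+$ by (4).
  - (S5.2) If $\lambda^+$ was returned and $E(x^+,\lambda^+)\le\varepsilon_k$, take this pair as $(x_{k+1},\lambda_{k+1})$ and go to (S6).
  - (S5.3) If $x^+$ is acceptable with margin $\omega/16$, *accept* the trial and set $z=x^+$. Otherwise *reject* it and pass to the next pair $(a,b)$. Return to (S5.1).
- (S6) Choose a symmetric positive definite $H_{k+1}$, increase $k$ by one, and return to (S2).

The direction $d_k^0$ is given by the same formula as in [2].

## 3. Global Convergence of the Algorithm

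We work under three assumptions.

- (A1) For every $x$, the gradients $\nabla c_j(x)$ with $c_j(x)=h(x)$ are linearly independent.
- (A2) The base points stay in a compact set $\Omega$.
- (A3) The functions $f$ and $c_j$ are twice differentiable, with Hessians bounded on bounded sets.

If $\{x:h(x)\le\max\{1,h(x_0)\}\}$ is bounded, then (A2) holds and $\{x_k\}$ is bounded as well.

Let $\Omega_1=\{x:\operatorname{dist}(x,\Omega)\le1\}$. Let $G\ge1$ bound $\|\nabla f\|$, $\|\nabla c\|$, $\|\nabla^2f\|$, and $\|\nabla^2(\lambda^Tc)\|$ on $\Omega_1$ for all unit vectors $\lambda$. Let $\nu\in[0,1]$ and $M\ge0$ satisfy

$$\|\nabla^2\psi(x)-\nabla^2\psi(x')\|\le M\|x-x'\|^\nu\qquad(x,x'\in\Omega_1)\tag{5}$$

for $\psi=f$ and for $\psi=\lambda^Tc$, $\|\lambda\|=1$. This is not a further assumption, since $\nu=0$, $M=2G$ is always admissible.

**Lemma 3.** *There is $\sigma\in(0,1]$ such that loop A ends with $\theta\ge\sigma/2$ at every $z\in\Omega$. Hence $\|B\|\le2/\sigma$ and $\|d(w)\|\le2\|w\|/\sigma$.*

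*Proof.* We claim that, for some $\sigma$, the test holds with $\theta=\sigma$ throughout $\Omega$. Otherwise it fails at points $z_i$ with thresholds $\theta_i\to0$. Along a subsequence, $z_i\to z^*$ and $J$ is fixed. Then $c_j(z^*)=h(z^*)$ on $J$, while $\nabla c_J(z^*)$ has dependent columns. This contradicts (A1). A smaller threshold selects a subset of the columns, so every $\theta\le\sigma$ passes. □

**Lemma 4.** *Step (S1) reaches a feasible point in at most $1+C_0mh(x_0)$ steps, where $C_0$ depends only on $G$ and $\sigma$.*

*Proof.* The direction $d=-B^Te$ satisfies $A^Td=-e$ and $\|d\|\le2\sqrt m/\sigma$. If $\alpha\|d\|\le1$, then

$$c_j(z+\alpha d)\le\begin{cases}h(z)-\alpha+G\alpha^2\|d\|^2/2,&j\in J,\\ h(z)-\theta+G\alpha\|d\|,&j\notin J.\end{cases}$$

For a suitable $C_0\ge4$, both bounds are at most $h(z)-\alpha/2$ whenever $\alpha\le4/(C_0m)$. Each step therefore reaches feasibility or lowers $h$ by at least $1/(C_0m)$. □

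Put $\Delta_f=f(x_1)-\min\{f(x):x\in\Omega,\ h(x)=0\}$. Until Theorem 10, $C$ denotes constants depending only on $G,M,\sigma$, and $\Delta_f$.

**Lemma 5.** *Loop B is well defined. It evaluates $\nabla\varphi$ only in the ball of radius $r$ about $0$, and returns a point of $X$ in that ball. At each step, $\rho_i\ge0$ and*

$$\Gamma(\pi,w_i+\tau\Delta_i)\ge(1-\tau\rho_i)\Gamma(\pi,w_i)\tag{6}$$

*for all $\tau\ge0$ and all $\pi$ with finite gap.*

*Proof.* Suppose that step $i$ is reached with $w_i\in X$, $\|w_i\|\le iu$, and $\|v_i\|\le u$, as holds for $i=0$. Then $\|w_i+v_i/2\|\le r$. The set $\Lambda_i$ is closed and convex and contains $0$.

The residual of the projection in (B1) is $2\ell\Delta_i$. Therefore

$$\pi^T\Delta_i\le\pi_i^T\Delta_i=\omega\rho_i\qquad(\pi\in\Lambda_i).$$

Taking $\pi=0$ gives $\rho_i\ge0$. Rescaling $\pi$ gives $\pi^T\Delta_i\le\rho_i\Gamma(\pi,w_i)$ whenever the gap is finite; for a zero gap, let the scale tend to infinity. This proves (6). In particular, $w_i+\tau\Delta_i\in X$ if $\tau\rho_i\le1$.

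If $T_{i+1}<1$, then $\rho_i<1/2$, $\|v_{i+1}\|<u$, and $\|\Delta_i\|\le u$, so the induction continues. If $T_{i+1}\ge1$ and $\tau=1/T_{i+1}$, then

$$\tau\rho_i\le\tfrac12,\qquad\tau\|\Delta_i\|^2\le u^2,\qquad\tau\|\Delta_i\|\le u.\tag{7}$$

This covers an early exit. The averaged point is covered by convexity. □

**Lemma 6.** *Suppose that a symmetric matrix $Q$ satisfies*

$$\|Q\|\le\ell/2,\qquad\|\nabla\varphi(w')-\nabla\varphi(0)-Qw'\|\le\xi/32\quad\text{for }\|w'\|\le r.\tag{8}$$

*(i) After an early exit, $\varphi(w)\le\varphi(0)-\omega/8$.*

*(ii) Otherwise, $\|\nabla\varphi(w)+\bar\pi\|\le2\xi$ and $\Gamma(\bar\pi,w)\le8\omega$.*

*Proof.* Define

$$q(w')=\nabla\varphi(0)^Tw'+\tfrac12w'^TQw',\qquad D=\ell\,\mathrm{Id}-Q/4,\qquad\eta_i=g_i-\nabla q(w_i+v_i/2).$$

Then $\|\eta_i\|\le\xi/32$, and the eigenvalues of $D$ lie in $[7\ell/8,9\ell/8]$. Since $\hat w_i=w_i+v_i/2+(v_{i+1}-v_i)/4$, step (B2) gives

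$$\nabla q(\hat w_i)=-\pi_i-\eta_i-D(v_{i+1}-v_i).\tag{9}$$

For a quadratic, $q(w_{i+1})-q(w_i)=\nabla q(\hat w_i)^T\Delta_i$. Summation yields the energy balance

$$q(w_j)=-V_j-\sum_{i<j}\eta_i^T\Delta_i,\qquad V_j=\tfrac12v_j^TDv_j+\omega\sum_{i<j}\rho_i.\tag{10}$$

Since $\ell u^2=\omega$, we have $\frac7{16}\omega T_j\le V_j\le\frac9{16}\omega T_j$, with $T_0=0$.

*Case 1 (early exit at step $i$).* With $\tau=1/T_{i+1}$, formulas (7) and (10) give

$$\begin{aligned}q(w)&=(1-\tau)q(w_i)+\tau q(w_{i+1})-\tfrac12\tau(1-\tau)\Delta_i^TQ\Delta_i\\&\le-\frac{7\omega}{16}+\frac{\xi}{32}(i+1)u+\frac\omega4\le-\frac{5\omega}{32}.\end{aligned}$$

By (8), $\varphi(w)-\varphi(0)\le q(w)+\omega/32$. This proves (i).

*Case 2 (no early exit).* Now all $v_i$ and $\Delta_i$ have norm at most $u$, and $\sum_i\rho_i<1/2$. Average (9), and use (8) and $\ell u/K=\xi$. The result is

$$\|\nabla\varphi(w)+\bar\pi\|\le\frac{\xi}{16}+\frac{\|Dv_K\|}K\le2\xi.$$

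To bound the gap, we compare all pairs of midpoints. For $0\le i<K$, put

$$\zeta_i=\sum_{l>i}(\hat w_l-\hat w_i)+\sum_{l<i}(\hat w_i-\hat w_l),$$

where $0\le l<K$. Consecutive midpoints are at most $u$ apart. Each summand of $\zeta_i$, including the zero summand $l=i$, changes by $\pm(\hat w_{i+1}-\hat w_i)$ when $i$ increases by one. Hence

$$\|\zeta_i\|\le K^2u,\qquad\|\zeta_{i+1}-\zeta_i\|\le Ku.$$

By (10), every $q(w_i)$ lies in $[-19\omega/32,\omega/32]$. The value $q(\hat w_i)$ differs from the mean of $q(w_i)$ and $q(w_{i+1})$ by $|\Delta_i^TQ\Delta_i|/8\le\omega/16$. Thus any two values $q(\hat w_i)$ differ by at most $\omega$. The trapezoidal rule is exact for $q$, so

$$\begin{aligned}\sum_i\nabla q(\hat w_i)^T\zeta_i&=\sum_{i<l}\big(\nabla q(\hat w_i)+\nabla q(\hat w_l)\big)^T(\hat w_l-\hat w_i)\\&=2\sum_{i<l}\big(q(\hat w_l)-q(\hat w_i)\big)\le K^2\omega.\end{aligned}$$

Summation by parts gives

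$$\sum_i\zeta_i^TD(v_{i+1}-v_i)=\zeta_{K-1}^TDv_K-\sum_{i=1}^{K-1}(\zeta_i-\zeta_{i-1})^TDv_i\le\tfrac94K^2\omega.$$

Also $\sum_i\eta_i^T\zeta_i\le K^2\omega/32$. Combining these three estimates with (9), we obtain

$$-\sum_i\pi_i^T\zeta_i\le4K^2\omega.\tag{11}$$

Write $\Gamma_{il}=\Gamma(\pi_i,\hat w_l)\ge0$. We have $\Gamma_{ii}=\Gamma(\pi_i,w_i)-\omega\rho_i/2\le\omega$. For $l\le i$, repeated use of (6) gives

$$\omega\ge\Gamma(\pi_i,w_i)\ge\prod_{j=l}^{i-1}(1-\rho_j)\,\Gamma(\pi_i,w_l)\ge\tfrac12\Gamma(\pi_i,w_l).$$

Hence $\Gamma_{il}\le2\omega$ for $l<i$. Since $\Gamma_{il}-\Gamma_{ii}=-\pi_i^T(\hat w_l-\hat w_i)$,

$$\sum_l\Gamma_{il}=-\pi_i^T\zeta_i+(K-2i)\Gamma_{ii}+2\sum_{l<i}\Gamma_{il}\le-\pi_i^T\zeta_i+(K+3i)\omega.$$

Sum over $i$, and use (11) and $K+3i\le4K$. As $\Gamma$ is convex in its first argument and affine in its second,

$$\Gamma(\bar\pi,w)\le K^{-2}\sum_{i,l}\Gamma_{il}\le8\omega.\qquad\square$$

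**Lemma 7.** *There is $\kappa\in(0,1]$, depending only on $G,M,\sigma$, such that a trial is never rejected when $r\le\kappa\varepsilon_k^{1/(1+\nu)}$ and $2^b\ge1/\kappa$.*

*Proof.* Write $\varepsilon=\varepsilon_k$ and $\beta=r^2+\omega$. The constants below depend only on $G,M,\sigma$, and $\kappa$ is chosen small in terms of them. We have $\|\mu\|\le C$, $\varepsilon/C\le\xi\le\varepsilon/10$, and $\omega/C\le\gamma\le\omega$. The hypothesis on $r$ gives

$$r\le\kappa,\qquad r^2\le r^{1+\nu}\le\kappa\varepsilon,\qquad\beta\le2\min\{r,\kappa\varepsilon\},\qquad r\beta\le C\kappa\omega.\tag{12}$$

All points used below lie within $Cr\le1$ of $z$.

Take $Q=\nabla^2\varphi(0)$. Then $\|Q\|\le C$, whereas $\ell=\xi K^2/r\ge2^b/C$. By (5) and the mean value inequality, the remainder in (8) is at most $Cr^{1+\nu}\le C\kappa\xi$. Thus Lemma 6 applies.

Next consider (4), and write $R^l=R(x^l)$. Since $y=-A^Td(w)$, we have $\|R^0\|\le C\beta$. Since $A^TB^T=\mathrm{Id}$,

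$$R^{l+1}=c_J(x^{l+1})-c_J(x^l)-A^T(x^{l+1}-x^l).$$

As long as the residuals have been halving, $\|x^{l+1}-x^0\|\le2\|B\|\|R^0\|$, and so $\|x^{l+1}-z\|\le Cr$. Induction therefore gives

$$\|x^l-x^0\|\le C\beta,\qquad\|R^{l+1}\|\le Cr\|R^l\|\le\tfrac12\|R^l\|.$$

It follows that $\sum_{l\ge1}\|R^l\|\le Cr\beta$ and, by (12), that $\|R^N\|\le Cr\beta/m\le\gamma/\sqrt m$. Hence

$$-s-2\gamma e/\sqrt m\le c_J(x^+)\le-s\le0.\tag{13}$$

For $j\notin J$, we have $c_j(x^+)\le-\sigma/2+Cr<0$. Thus $x^+$ is feasible.

*Case 1 (early exit).* The definition of $\mu$ gives $\nabla f(z)^T(x^+-x^0)=\mu^T\sum_{l<N}R^l$. Therefore

$$f(x^+)\le f(x^0)+\mu^TR^0+Cr\beta=\varphi(w)+\frac{\gamma\mu^Te}{\sqrt m}+Cr\beta\le\varphi(w)+\frac\omega{16}.$$

Lemma 6(i) yields $f(x^+)\le f(z)-\omega/16$, and the trial is accepted.

*Case 2 (no early exit).* With $g$ from (3), the vectors $e_1=Pg$ and $e_2=\mu-Bg-\lambda^+$ have norm at most $2\xi$. Since $g=Pg+ABg$,

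$$g+A(\lambda^+-\mu)=e_1-Ae_2.$$

The vector $Bg$ vanishes at $w=0$, so $\|\lambda^+-\mu\|\le2\xi+Cr\le1$. Moreover,

$$\nabla_xL(x^0,\lambda^+)=e_1-Ae_2+(\nabla c_J(x^0)-A)(\lambda^+-\mu).$$

The last term has norm at most $C\beta$, and so does the change in $\nabla_xL$ from $x^0$ to $x^+$. Thus

$$\|\nabla_xL(x^+,\lambda^+)\|\le2\xi(1+\|A\|)+C\beta\le\varepsilon/5+C\kappa\varepsilon\le\varepsilon.$$

Finally, $s^T\lambda^+=\Gamma(\bar\pi,w)\le8\omega$, and (13) gives

$$\sum_j\lambda_j^+|c_j(x^+)|\le8\omega+2\gamma(1+\|\mu\|)\le9\xi r\le\varepsilon^p.$$

Hence the test (S5.2) succeeds. □

**Lemma 8.** *Let $\varepsilon=\varepsilon_k$ and $r_\varepsilon=\min\{\varepsilon^{p-1},\varepsilon^{1/(1+\nu)}\}$. Step (S5) ends after at most $C/(\varepsilon r_\varepsilon)$ trials. Together they take at most $C\varepsilon^{-3/2}r_\varepsilon^{-1/2}$ steps of loop B.*

*Proof.* Note that $\varepsilon\le r_\varepsilon\le1$. Let $a_*$ and $b_*$ be the least nonnegative integers meeting the conditions of Lemma 7, and put $S=a_*+b_*$. Then $2^S\le C\varepsilon^{p-1}/r_\varepsilon$. The enumeration never passes $(a_*,b_*)$, so every trial satisfies

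$$1/r\le2^b/r=2^{a+b}\varepsilon^{1-p}\le C/r_\varepsilon.$$

An accepted trial lowers $f(z)$ by at least $\omega/16$, where $\omega\ge\varepsilon r_\varepsilon/C$. Also,

$$\frac K\omega\le C\Big(\frac1{\varepsilon r}+\varepsilon^{-3/2}(2^b/r)^{1/2}\Big)\le C\varepsilon^{-3/2}r_\varepsilon^{-1/2}.$$

The values $\omega$ of accepted trials sum to at most $16\Delta_f$. These trials therefore obey both bounds.

The rejected trials and the final one number at most $(S+1)^2\le C(1+\log(1/\varepsilon))^2$. Since $p\ge3/2$, each has

$$K\le1+(2^S\varepsilon^{p-2})^{1/2}\le Cr_\varepsilon^{-1/2}.$$

Their contribution is absorbed in the stated bounds. □

All loops are thus finite, and we can state the convergence theorem.

**Theorem 9.** *Let (A1)–(A3) hold, with arbitrary symmetric positive definite matrices $H_k$. Either the algorithm stops at a KKT point of (1), or $E_k\le2^{1-k}$ for all $k\ge2$ and every accumulation point of $\{x_k\}$ is a KKT point.*

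*Proof.* The equality $E_k=0$ is the KKT system. In an infinite run, $E_{k+1}\le\min\{1,E_k\}/2$, which gives the bound.

Let $x_k\to x^*$ along a subsequence. Then $h(x^*)=0$. If the corresponding multipliers were unbounded, a further subsequence of $\lambda_k/\|\lambda_k\|$ would tend to a unit vector $\lambda$, supported on the active set, with $\nabla c(x^*)\lambda=0$. This contradicts (A1). The multipliers therefore have a limit point, which satisfies the KKT conditions with $x^*$. □

## 4. The Rate of Convergence

A *gradient evaluation* means an evaluation of the first derivatives at one point. By (3), a step of loop B needs only one Lagrangian gradient and no new factorization.

**Theorem 10.** *Let (A1)–(A3) and (5) hold. Let $0<\varepsilon\le1$ and $\delta=\varepsilon^p$. After the feasibility phase of Lemma 4, the algorithm reaches an $(\varepsilon,\delta)$-KKT pair within*

$$C\Big(\varepsilon^{-\frac{4+3\nu}{2+2\nu}}+\varepsilon^{-1}\delta^{-1/2}\Big)\tag{14}$$

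*gradient evaluations and $C(\varepsilon^{-(2+\nu)/(1+\nu)}+\delta^{-1})$ trials. The constant depends only on $G,M,\sigma,\Delta_f$.*

*In particular, for Lipschitz Hessians and $p=3/2$, an $(\varepsilon,\varepsilon^{3/2})$-KKT pair costs $O(\varepsilon^{-7/4})$ gradient evaluations.*

*Proof.* While $E_k>\varepsilon$, we have $\varepsilon_k\ge\varepsilon/2$. Also $\varepsilon_{k+1}\le\varepsilon_k/2$. Outside loop B, each trial and each pass through (S2)–(S3) needs at most two gradient evaluations. The bounds of Lemma 8 are negative powers of $\varepsilon_k$ with exponents in $[3/2,2]$. Their sums over $k$ are dominated by geometric series, and substituting $r_\varepsilon$ gives the result. □

Each trial also uses $O(1+\log m)$ evaluations of $f$ and $c$. The algorithm does not know $\nu$, so (14) holds for all admissible $\nu$ at once. The choice $\nu=0$ gives $O(\varepsilon^{-2})$ under (A1)–(A3) alone.

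For a convex feasible set, loop B can be applied directly and (A1) is unnecessary. Step (B1) is then a convex projection problem that uses no further evaluation of $f$.

**Theorem 11.** *Let $Y\subset R^n$ be closed and convex, let $z_0\in Y$, and let $\Delta_f=f(z_0)-\inf_Yf<\infty$. Suppose that $\nabla f$ and $\nabla^2f$ are Lipschitz on $R^n$ with constants $G,M>0$. For $0<\varepsilon\le1$ and $\delta\ge\varepsilon^2$, set*

$$\xi=\frac\varepsilon2,\qquad r=\min\Big\{\frac{\delta}{4\varepsilon},\sqrt{\frac{\varepsilon}{32M}}\Big\},\qquad K=\big\lceil\sqrt{2Gr/\xi}\,\big\rceil.$$

*Starting from $z=z_0$, run loop B with $\varphi=f(z+\cdot)$ and $X=Y-z$, and restart from $z+w$ after each early exit. Within*

$$K\Big(1+\frac{8\Delta_f}{\xi r}\Big)=O\big(\varepsilon^{-7/4}+\varepsilon^{-1}\delta^{-1/2}\big)$$

*gradient evaluations, this produces $x=z+w\in Y$ and $\bar\pi$ with*

$$\|\nabla f(x)+\bar\pi\|\le\varepsilon,\qquad\sup_{x'\in Y}\bar\pi^T(x'-x)\le\delta.$$

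*If $Y=\{c\le0\}$ with $c$ affine, then $(x,\lambda)$ is an $(\varepsilon,\delta)$-KKT pair for some $\lambda$.*

*Proof.* We have $\ell\ge2G$ and $Mr^2/2\le\xi/32$, so (8) holds with $Q=\nabla^2f(z)$. Lemma 6(i) allows at most $8\Delta_f/(\xi r)$ early exits. Lemma 6(ii) gives the two inequalities, because $8\xi r\le\delta$. The order of the bound uses $\delta^{-1}\le\varepsilon^{-1}\delta^{-1/2}$.

For affine $c$, linear programming duality shows that the supremum equals $\min\{-\lambda^Tc(x):\lambda\ge0,\ \nabla c(x)\lambda=\bar\pi\}$. □

We return to the algorithm of Section 2 and check, by a standard argument, that fast local convergence is retained. Suppose the run is infinite and has an accumulation point $x^*$. Denote its multiplier by $\lambda^*$ and its active set by $J_*$, and put $W=\nabla_{xx}^2L(x^*,\lambda^*)$.

- (A4) $\lambda_j^*>0$ for $j\in J_*$, and $W$ is positive definite on $\ker\nabla c_{J_*}(x^*)^T$.
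- (A5) $\|(H_k^{-1}-W)d_k^0\|=o(\|d_k^0\|)$ along the iterations at which $d_k^0$ is computed.

The local proof in [2] also uses multipliers bounded away from zero.

**Theorem 12.** *Let (A1)–(A5) hold and $p<2$. Then $x_k\to x^*$, we have $x_{k+1}=x_k+d_k^0$ for all large $k$, and $\|x_{k+1}-x^*\|=o(\|x_k-x^*\|)$.*

*Proof.* Put $\chi_k=\|x_k-x^*\|$. The following estimates hold for all indices with $k$ large and $\chi_k$ small.

For $j\notin J_*$, complementarity gives $\lambda_{kj}=O(E_k)$. By linear independence, $\lambda_k$ is then close to $\lambda^*$. Thus $J_k=J_*$ and $c_{J_*}(x_k)=O(E_k)$. By (A1) and (A4), the map

$$(x,\lambda_{J_*})\mapsto\big(\nabla f(x)+\nabla c_{J_*}(x)\lambda_{J_*},\ c_{J_*}(x)\big)$$

has a nonsingular derivative at $(x^*,\lambda^*_{J_*})$. Hence $\chi_k=O(E_k)$.

Let $e_x=x_k+d_k^0-x^*$ and $e_\lambda=(\lambda_k^0-\lambda^*)_{J_*}$. From (S3),

$$\begin{aligned}We_x+A_ke_\lambda&=(W-H_k^{-1})d_k^0-\big[\nabla_xL(x_k,\lambda^*)-W(x_k-x^*)\big],\\A_k^Te_x&=A_k^T(x_k-x^*)-c_{J_*}(x_k).\end{aligned}$$

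The right sides are $o(\|d_k^0\|+\chi_k)$, and the coefficient matrices have bounded inverses. Since $\|d_k^0\|\le\|e_x\|+\chi_k$, we get $\|e_x\|+\|e_\lambda\|=o(\chi_k)$.

At the trial pair, the multipliers in $J_*$ are therefore positive and the Lagrangian gradient is $o(\chi_k)$. The constraints in $J_*$ are $O(\chi_k^2)$ and the others are negative. Consequently,

$$E(x_k+d_k^0,\lambda_k^0)=o(\chi_k)+O(\chi_k^{2/p})=o(E_k).$$

So (S3) succeeds and $\chi_{k+1}\le\chi_k/2$. The argument then applies to every later index. □

## 5. A Worst-Case Test Example

In place of numerical experiments, we give an example showing that the second term of (14) is necessary for a standard class of methods. Following Carmon et al. [17], whose chain construction we adapt, call a sequence *zero-respecting* if

$$x^{(0)}=0,\qquad\operatorname{supp}x^{(l)}\subset\bigcup_{l'<l}\operatorname{supp}\nabla f(x^{(l')}).$$

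**Example 13.** Let $0<\varepsilon\le1/4$ and $\varepsilon^2\le\delta\le\varepsilon$. In this section put

$$K=\lfloor\sqrt\delta/\varepsilon\rfloor,\qquad N=\lfloor1/\delta\rfloor,\qquad\beta=32\sqrt{\delta K}.$$

For $x=(t_1,\dots,t_{NK},y_1,\dots,y_N)$, write $t_0=\beta$ and $\tau_b=t_{bK}$. Consider

$$\begin{aligned}\min\quad&f(x)=\frac12\sum_{i=1}^{NK}(t_i-t_{i-1})^2+\frac1K\sum_{b=1}^N\big[2(\tau_b+y_b)^2-\tau_b^2\big]\\\text{s.t.}\quad&-\tau_b\le0,\quad-y_b-\beta/2\le0,\qquad b=1,\dots,N.\end{aligned}\tag{15}$$

**Theorem 14.** *The feasible level set $\Omega=\{x:h(x)=0,\ f(x)\le f(0)\}$ of (15) is compact. Assumptions (A1), (A3), and (5) hold with $\sigma=1$, $\nu=1$, $M=0$, and with $G$ and $f(0)-\min_\Omega f$ bounded by absolute constants.*

*If a term $x^{(l)}$ of a zero-respecting sequence forms an $(\varepsilon,\delta)$-KKT pair with some multiplier, then*

$$l\ge\tfrac14\varepsilon^{-1}\delta^{-1/2}.$$

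*Proof.* The constraint gradients are orthonormal, and the constant Hessian of $f$ has norm at most $14$. At feasible points, $0\le\tau_b\le(\tau_b+y_b)+\beta/2$, so

$$\tau_b^2\le\tfrac32(\tau_b+y_b)^2+\tfrac34\beta^2.\tag{16}$$

Since $\delta K\le1$ and $N\delta\le1$, every point of $\Omega$ satisfies

$$\frac12\sum_i(t_i-t_{i-1})^2+\frac1{2K}\sum_b(\tau_b+y_b)^2\le f(x)+768\le f(0)+768\le1280.$$

This proves compactness and $f(0)-\min_\Omega f\le1280$. Together with (16), it also bounds $K^{-1}\sum_b\tau_b^2$. Hence $\|\nabla f\|$ is bounded by an absolute constant on $\Omega$, and so on $\Omega_1$.

By induction, $x^{(l)}$ has $t_i=0$ for $i>l$ and $y_b=0$ for $bK>l$. Suppose that $l<(N-1)K$ and that $x=x^{(l)}$ belongs to an $(\varepsilon,\delta)$-KKT pair. Then $\tau_{N-1}=0$, so some $b\in\{1,\dots,N-1\}$ satisfies $\tau_b\le\beta/4<\tau_{b-1}$.

Let $d$ have the $t$-components $d_i=\max\{0,1-|i-bK|/K\}$ and zero $y$-components. Then $\|d\|^2=(2K^2+1)/(3K)\le K$ and $\nabla c^Td\le0$. Therefore

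$$-\varepsilon\sqrt K\le\nabla_xL^Td\le\nabla f^Td=\frac{4(\tau_b+y_b)-\tau_{b-1}-\tau_{b+1}}K.$$

We have $\tau_{b+1}\ge-\delta\ge-\beta/32$ and $\varepsilon K^{3/2}\le\beta/32$. It follows that $4(\tau_b+y_b)\ge3\beta/16$. In particular, $y_b+\beta/2>\beta/4$.

The $y_b$-component of $\nabla_xL$ now shows that the multiplier of the bound on $y_b$ is at least

$$\frac{4(\tau_b+y_b)}K-\varepsilon\ge\frac\beta{8K}.$$

This constraint alone contributes more than $\beta^2/(32K)=32\delta$ to the complementarity gap, a contradiction. Hence $l\ge(N-1)K\ge\frac1{2\delta}\cdot\frac{\sqrt\delta}{2\varepsilon}$. □

For affine constraints one may take $\gamma=0$ in (4). All the residuals $R^l$ then vanish, and Lemma 7 remains valid. With this choice, $H_k=\mathrm{Id}$, and $x_0=0$, the algorithm is itself zero-respecting on (15): the matrices $P$ and $B$ act coordinatewise, and (B1) preserves zero components.

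Theorems 10 and 14 therefore show that, for the regular problems with Lipschitz Hessians considered here, the order $\varepsilon^{-1}\delta^{-1/2}$ is attained throughout $\varepsilon^2\le\delta\le\varepsilon^{3/2}$, and that no zero-respecting method improves it uniformly in $n$ and $m$. For such methods, $\varepsilon^{3/2}$ is the smallest order of gap compatible with $O(\varepsilon^{-7/4})$ gradient evaluations. The lower bound is not asserted for methods outside this class or for a fixed number of constraints.
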